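# Tight Bounds for Sketching Schatten Norms with Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_p(A)$ be the sum of the $p$-th powers of the singular values of a real $n\times d$ matrix $A$, where $n\ge d$ and $p$ is a constant. For every even $p\ge4$ and every $0<\epsilon\le 1/2$, we show that the dimension of a linear sketch needed to $(1\pm\epsilon)$-approximate $F_p(A)$ with constant probability is
$$\Theta\big(\min\{nd,\ d^{2-4/p}\epsilon^{-4/p}+d^{1-2/p}\epsilon^{-2}\}\big).$$
The previous upper bound was $O(d^{2-4/p}\epsilon^{-2})$. This sketch also gives a one-pass turnstile algorithm that stores a constant number of words per dimension. For every real $p>0$ we give a sketch of dimension $O(d^2\log^8(2d)+d^{\max(0,1-2/p)}\epsilon^{-2})$, and we show that the second term is necessary whenever it is at most $nd$. For the nuclear norm, this replaces the $O(d^2/\epsilon^2)$ bound from subspace embeddings by $O(d^2\log^8(2d)+\epsilon^{-2})$. The coefficient of $\epsilon^{-2}$ in these bounds is the one known for the frequency moment of a $d$-dimensional vector.

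## 1 Introduction

A matrix in the turnstile model starts at zero and receives additive updates to its entries, in arbitrary order and of either sign. The standard way to process such a stream is to maintain a linear sketch, that is, the image of the matrix under a random linear map chosen in advance. We study sketches for the Schatten moment
$$F_p(A)=\|A\|_p^p=\sum_{i=1}^d\sigma_i(A)^p,\qquad A\in\mathbb R^{n\times d},\quad n\ge d .$$
Write $\mathrm{sk}_p(n,d,\epsilon)$ for the least $m$ for which there are a random linear map $L:\mathbb R^{n\times d}\to\mathbb R^m$ and a decoder such that, for each fixed $A$, the decoder returns $(1\pm\epsilon)F_p(A)$ with probability at least $2/3$. The decoder sees $L(A)$ and the randomness that defines $L$. Throughout, $p$ is a constant and $0<\epsilon\le1/2$.

On diagonal matrices this is the frequency moment problem of [AMS99]. For that problem and $p>2$, Li and Woodruff [LW13] proved that $\Omega(d^{1-2/p}\epsilon^{-2})$ dimensions are needed when $\epsilon=\Omega(d^{-1/p})$. This matches Ganguly's algorithm [Gan11] once $\epsilon$ is below an inverse polylogarithm of $d$. For vectors, then, small error multiplies the whole polynomial cost by $\epsilon^{-2}$.

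The upper bounds that we know of for matrices have the same product form; see Table 1. Li, Nguyen and Woodruff [LNW14] obtained $O(d^{2-4/p}\epsilon^{-2})$ for square matrices and even $p$, and this is optimal for constant $\epsilon$ [LW16]. Kong and Valiant [KV17] analyze a related estimator that reads whole Gaussian samples. For other $p$, a subspace embedding gives $O(d^2\epsilon^{-2})$ [CW09], and Yang [Yan26] recently proved nearly quadratic lower bounds at constant accuracy. It is natural to expect that the product form is again necessary.

| Exponent | Source | Sketching dimension |
|---|---|---|
| even $p\ge4$ | [LNW14], $n=d$ | $O(d^{2-4/p}\epsilon^{-2})$ |
| even $p\ge4$ | [LW16], constant $\epsilon$ | $\Omega(d^{2-4/p})$ |
| even $p\ge4$ | **This paper** | $\Theta(d^{2-4/p}\epsilon^{-4/p}+d^{1-2/p}\epsilon^{-2})$ |
| $p>2$ | [LW13], $\epsilon=\Omega(d^{-1/p})$ | $\Omega(d^{1-2/p}\epsilon^{-2})$ |
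| $p>0$ | subspace embeddings | $O(d^2\epsilon^{-2})$ |
| $p>0$ | **This paper** | $O(d^2\log^8(2d)+d^{\max(0,1-2/p)}\epsilon^{-2})$ |
| $p>0$ | **This paper** | $\Omega(d^{\max(0,1-2/p)}\epsilon^{-2})$ |

Table 1: Bounds for constant $p$ and constant success probability. Each bound is capped at $nd$.

We show that it is not. For even $p\ge4$, Theorems 1 and 3 determine the sketching dimension up to a constant factor for all $n$, $d$ and $\epsilon$. The factor $\epsilon^{-2}$ multiplies only $d^{1-2/p}$, which is the square root of the cost at constant accuracy. For example, $F_4$ of a $d\times d$ matrix needs $\Theta(\min\{d^2,\ d/\epsilon+\sqrt d/\epsilon^2\})$ dimensions. Compression is therefore possible until $\epsilon$ reaches the order of $d^{-3/4}$, whereas the earlier bound becomes trivial at $d^{-1/2}$.

For every real $p>0$, Theorems 2 and 3 determine the dimension up to a constant factor whenever the $\epsilon^{-2}$ term is at least $d^2\log^8(2d)$. The nuclear norm of an arbitrarily tall matrix can be estimated to relative error $1/d$ from $O(d^2\log^8(2d))$ measurements, where a subspace embedding uses $d^4$. Our lower bounds concern the sketching dimension, and we do not prove lower bounds in bits.

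**Our Approach:** Put $D=d^{\max(0,1-2/p)}$. The main work is in the upper bounds. For even $p$ we begin with the cycle estimator of [LNW14] on a $K\times K$ compression of $A$. Its relative variance is $O(1/K+D/K^2+(D/K)^p)$. Tuning $K$ and averaging independent copies in this bound still leaves a cost of $D^{p/(p-1)}\epsilon^{-2}$. The obstacle is the term $1/K$, which comes from the part of the error that is linear in the empirical covariances of the sketching vectors.

We estimate this linear part and subtract it. A pilot sketch gives an approximation to the gradient of $F_p$. We then need the value of one quadratic form in $A$, and the form becomes known only after the stream ends. This resembles the third player of [LW13], who reveals a direction after the others have spoken. There the late query is what forces the cost $D/\epsilon^2$. We show that a sketch of that size can also answer it. For even $p$ this requires thresholding the singular values of the pilot.

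For general $p$ we answer the late query with a form of precision sampling [AKO11], decoded by least squares in the eigenbasis of the pilot. Two applications of the Gaussian Poincaré inequality, in the spirit of [Cha09], control the remaining variance. Extrapolation in the sample size removes the bias.

Several ingredients come from elsewhere. Pilot sketches reduce the variance of trace estimation in [MMMW21]. Extrapolation over sample sizes is a classical device, which Koltchinskii applies to covariance functionals [Kol24], and well-conditioned extrapolation nodes appear in [LKW19]. Our lower bounds adapt the coordinate spike of [LW13] and the rank-one spike of [LW16] to the full range of parameters.

## 2 Preliminaries

**Notations.** We write $q=p/2$ and keep $D=d^{\max(0,1-2/p)}$. The Euclidean norm is $|x|$, the operator norm is $\|M\|$, and the Frobenius norm is $\|M\|_F$. The notation $a\lesssim b$ hides a factor that depends only on $p$. By Hölder's inequality,
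$$F_p(A)\le1\quad\Longrightarrow\quad F_r(A)\le d^{(1-r/p)_+}\quad\text{for all }r>0. \tag{1}$$
In the upper bounds we assume $A\ne0$. It suffices there to achieve relative error $O(\epsilon)$ for $\epsilon$ below a small constant, since $\epsilon$ can then be rescaled.

**Probability.** A *sign vector* has independent uniform $\pm1$ entries. A *normalized sign matrix* with $K$ rows has independent uniform entries $\pm K^{-1/2}$. The following facts are Khintchine's and Chevet's inequalities and direct second moment computations; see [Ver18].

**Lemma 1.** *Let $M$ be a fixed matrix, $z,z'$ independent sign vectors, and $G$ a normalized sign matrix with $K$ rows.*

1. *For each constant $c$, the $L^c$ norms of $z^TMz'$ and $|Mz|$ are $O(\|M\|_F)$. Also $\operatorname{Var}(z^TMz)\le2\|M\|_F^2$.*
2. *$(\mathbb E\|GM\|^{2K})^{1/(2K)}\lesssim\|M\|+\|M\|_F/\sqrt K$.*
3. *For fixed $x$, the vector $G^TGx$ has mean $x$ and covariance at most $(2|x|^2/K)I$.*

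The next lemma follows from the standard tail bounds for the extreme singular values of a Gaussian matrix; see [Ver18] and [HMT11, Proposition 10.4].

**Lemma 2.** *Let $X$ be a $K\times d$ standard Gaussian matrix with $K\ge2d$, and let $S=X^TX/K$. For each constant $c$, and $K$ larger than a constant depending on $c$, both $\mathbb E\|S\|^c$ and $\mathbb E\|S^{-1}\|^c$ are $O(1)$. Moreover $\mathbb E(\|S\|-9)_+^2\lesssim K^{-2}$, and for $J\ge1$ and $K\ge d+J$,*
$$(\mathbb E\|S-I\|^J)^{1/J}\lesssim\sqrt{(d+J)/K}.$$

The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(X)\le\mathbb E|\nabla\phi(X)|^2$. We apply it, entry by entry when $\phi$ is matrix valued, to functions that are smooth on matrices of full column rank. This is valid because almost every line avoids the rank-deficient matrices when $K>d$.

**Singular values.** We use the following inequalities of Weyl and Horn; see [Bha97].

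**Proposition 1.** *For a square complex matrix $M$ and $r>0$, the eigenvalues satisfy $\sum_i|\lambda_i(M)|^r\le\sum_i\sigma_i(M)^r$. For square matrices $M_1,\dots,M_t$ and an increasing convex function $\phi$,*
$$\sum_i\phi\big(\sigma_i(M_1\cdots M_t)\big)\le\sum_i\phi\Big(\prod_l\sigma_i(M_l)\Big).$$

## 3 Even Moments

In this section $p\ge4$ is even and $F=F_p(A)$. Set
$$K=\big\lceil p\,(D\epsilon^{-2/p}+\sqrt D/\epsilon)\big\rceil,\qquad \tau^2=D/K .$$
Then $K\ge p$, $\tau\le1$, and
$$\tau^{2p}\le\epsilon^2,\qquad \tau^2\le K\epsilon^2. \tag{2}$$
The lemmas of this section assume $F\le1$. They use $d$ only as a bound on the rank, so they apply to $A^T$ as well.

**Lemma 3.** *If $2\le j\le p$ and $\ell_1,\dots,\ell_j$ are positive integers with sum $p$, then $K^{-j}\prod_iF_{2\ell_i}(A)\le\epsilon^2$.*

*Proof.* Let $\psi(\ell)=(1-2\ell/p)_+$. By (1), the product is at most $d^{\sum_i\psi(\ell_i)}$. Since $\psi$ is convex, the exponent is largest when all but one of the $\ell_i$ equal 1. The quantity in the lemma is therefore at most
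$$K^{-j}d^{(j-1)\psi(1)+\psi(p-j+1)} .$$
The logarithm of this expression is convex in $j$. Its values at $j=2$ and $j=p$ are $D/K^2$ and $(D/K)^p$, and both are at most $\epsilon^2$ by (2). □

### 3.1 The Cycle Estimator

Draw sign vectors $g_1,\dots,g_K\in\mathbb R^n$ and $h_1,\dots,h_K\in\mathbb R^d$, and measure all the numbers $g_a^TAh_b$. Let $T$ be the average of
$$\prod_{l=1}^q(g_{a_l}^TAh_{b_l})(g_{a_{l+1}}^TAh_{b_l}),\qquad a_{q+1}=a_1,$$
over distinct $a_1,\dots,a_q$ and distinct $b_1,\dots,b_q$. Define
$$\Delta_L=\frac1K\sum_ag_a^T(AA^T)^qg_a-F,\qquad \Delta_R=\frac1K\sum_bh_b^T(A^TA)^qh_b-F .$$

**Lemma 4.** *$\mathbb E(T-F-q\Delta_L-q\Delta_R)^2\lesssim\epsilon^2$. Consequently $\mathbb E(T-F)^2\lesssim\epsilon$.*

*Proof.* View one summand as a function $\kappa(z_1,\dots,z_p)$ of the $p$ independent vectors around the cycle. Take its Hoeffding decomposition $\kappa=\sum_{U\subseteq[p]}\kappa_U$. Here $\kappa_U$ depends only on $z_U$, has mean zero in each of these variables, and satisfies $\mathbb E\kappa_U^2\le\mathbb E(\mathbb E[\kappa\mid z_U])^2$. Let $T_U$ be the corresponding part of $T$. Since $\mathbb Ezz^T=I$, we have $T_\emptyset=F$, and the singletons contribute $q\Delta_L+q\Delta_R$.

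Let $|U|=j\ge2$. The set $U$ cuts the cycle into arcs of lengths $\ell_1,\dots,\ell_j$. Then $\mathbb E[\kappa\mid z_U]$ is a product of $j$ bilinear forms, each in two independent sign vectors. The matrix of the $i$-th form is an alternating product of $\ell_i$ copies of $A$ and $A^T$, so its squared Frobenius norm is $F_{2\ell_i}(A)$. Hölder's inequality and Lemma 1 give $\mathbb E\kappa_U^2\lesssim\prod_iF_{2\ell_i}(A)$.

The average $T_U$ runs over at least $(K/2)^j$ assignments of vectors to $U$. Two of its terms are orthogonal unless they use the same set of vectors. Hence $\mathbb ET_U^2\lesssim K^{-j}\mathbb E\kappa_U^2\lesssim\epsilon^2$ by Lemma 3. This proves the first claim. The second follows because $\mathbb E\Delta_L^2$ and $\mathbb E\Delta_R^2$ are at most $2/K\le2\epsilon$. □

### 3.2 Estimating the Linear Error

Let $P=(A^TA)^q$. Draw fresh normalized sign matrices $G_1,\dots,G_q$ of size $K\times n$ and $H_1,\dots,H_{q-1}$ of size $K\times d$. Put $B_1=G_1A$, $B_2=G_qA$, and
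$$W=\prod_{l=1}^{q-1}(G_lAH_l^T)(G_{l+1}AH_l^T)^T ,$$
with the factors in increasing order of $l$. The matrix $W$ is a product of $p-2$ matrices of size $K\times K$, so it can be computed from $O(K^2)$ measurements. We do not store $B_1$ or $B_2$.

**Lemma 5.** *$\mathbb E\|B_1^TWB_2-P\|_F^2\lesssim K\epsilon^2$.*

*Proof.* The matrix $B_1^TWB_2$ is obtained from $A^TA\cdots A^TA$ by inserting an independent random matrix in each of the $p-1$ gaps. Each inserted matrix has the form $I+\frac1K\sum_{a=1}^K(z_az_a^T-I)$ for sign vectors $z_a$. Expand the product. Choosing $I$ in every gap gives $P$.

Choosing the centered part in a given set of $j-1\ge1$ gaps gives an average of $K^{j-1}$ orthogonal terms, each distributed as
$$M_1(z_1z_1^T-I)M_2\cdots(z_{j-1}z_{j-1}^T-I)M_j .$$
Here $\|M_i\|_F^2=F_{2\ell_i}(A)$ and $\sum_i\ell_i=p$. Centering in each variable is an orthogonal projection, so deleting the terms $-I$ can only increase the expected squared norm. After deletion, the norm is
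$$|M_1z_1|\,|z_1^TM_2z_2|\cdots|M_j^Tz_{j-1}| .$$
Its second moment is $O(\prod_iF_{2\ell_i}(A))$ by Lemma 1. Lemma 3 now bounds the expected squared norm of the average by $O(K\epsilon^2)$. □

The Frobenius norm of $W$ can be large, which would make $\operatorname{tr}(B_1^TWB_2)$ expensive to estimate. Let $W'$ be obtained from $W$ by replacing each singular value $\sigma$ with $(\sigma-\theta)_+$, and set $P'=B_1^TW'B_2$.

**Lemma 6.** *There is a constant $c$ such that, for $\theta=(2c\tau)^{p-2}$, the following bounds hold together with probability at least $0.99$:*
$$\|B_i\|\lesssim1,\qquad \|B_i\|_F^2\lesssim D,\qquad \|W'\|_F\lesssim1,\qquad \|P'-P\|_F^2\lesssim K\epsilon^2 .$$

*Proof.* We use Markov's inequality a constant number of times, with constants large enough that the total failure probability is at most $0.01$. The bounds on $B_i$ follow from Lemma 1, since $\|A\|\le1$ and $\|A\|_F^2\le D\le K$.

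Write $A=A_1+A_2$, where $A_1$ is a best approximation of rank at most $K$. Then $\|A_2\|\le\|A\|_F/\sqrt K\le\tau$. Consider a factor of $W$, which up to transposition is $M=GAH^T$. By Lemma 1, $G$ and $H$ have norm $O(1)$ on the column and row spaces of $A_1$. Hence $\|GA_1H^T\|_p\lesssim1$. The same lemma gives $\|GA_2\|\lesssim\tau$. As $GA_2$ has rank at most $K$, a further application gives $\|GA_2H^T\|\le c\tau$ for a constant $c$.

It follows that $\sigma_i(M)\le2\sigma_i(GA_1H^T)$ whenever $\sigma_i(M)>2c\tau$. Since $2p-4\ge p$,
$$\sum_i\big(\sigma_i(M)^{p-2}-\theta\big)_+^2\lesssim\sum_i\sigma_i(GA_1H^T)^{2p-4}\lesssim1 .$$
Apply Proposition 1 to the factors $M_1,\dots,M_{p-2}$ of $W$, and bound a product of $p-2$ numbers by the $(p-2)$-th power of the largest. We obtain
$$\|W'\|_F^2=\sum_i(\sigma_i(W)-\theta)_+^2\le\sum_l\sum_i\big(\sigma_i(M_l)^{p-2}-\theta\big)_+^2\lesssim1 .$$

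For the last bound, $B_i^TB_i$ is an average of $K$ independent copies of $A^Tzz^TA$, so
$$\mathbb EF_4(B_i)\lesssim F_4(A)+F_2(A)^2/K\le d^{1-4/p}+K\tau^4 .$$
Since $\|W-W'\|\le\theta$, Hölder's inequality for Schatten norms gives
$$\|B_1^T(W-W')B_2\|_F^2\le\theta^2\|B_1\|_4^2\|B_2\|_4^2\lesssim\tau^{2p-4}d^{1-4/p}+K\tau^{2p}.$$
The second term is at most $K\epsilon^2$. If $K\le d$, then $d^{1-4/p}=D^2/d\le K\tau^4$, so the first term is at most the second. If $K>d$, then $\tau^2\le d^{-2/p}$, and the first term is at most $\tau^2d^{(2-p)/p}\le K\epsilon^2$ by (2). Lemma 5 completes the proof. □

**Lemma 7.** *With $O(K^2+D/\epsilon^2)$ further measurements, $\Delta_R$ can be estimated to additive error $O(\epsilon)$ with probability at least $0.95$.*

*Proof.* Fix $G_l$ and $H_l$ satisfying Lemma 6. They are independent of the $h_b$. By Lemma 1, the quantity
$$\Delta'=\frac1K\sum_b(B_1h_b)^TW'(B_2h_b)-\operatorname{tr}P'$$
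satisfies $\mathbb E(\Delta'-\Delta_R)^2\le2\|P'-P\|_F^2/K\lesssim\epsilon^2$. We compute its first term exactly by measuring the vectors $B_1h_b$ and $B_2h_b$. This takes $2K^2$ measurements.

It remains to estimate $\operatorname{tr}P'$. Draw a fresh sign vector $h$ and fresh normalized sign matrices $R_1,R_2$ of size $k\times K$, where $k=\lceil D\rceil$. Put $x=B_1h$ and $y=B_2h$, and measure $R_1x$ and $R_2y$. These $2k$ measurements do not depend on $W'$. The decoder forms
$$Z=(R_1^TR_1x)^TW'(R_2^TR_2y),$$
which has mean $\operatorname{tr}P'$. Conditioning on $h$ and using Lemma 1,
$$\operatorname{Var}Z\lesssim\|P'\|_F^2+\frac{\mathbb E\big[|x|^2|W'y|^2+|y|^2|W'^Tx|^2\big]}{k}+\frac{\|W'\|_F^2\,\mathbb E|x|^2|y|^2}{k^2}.$$
By Lemma 6, the matrices $P'$, $W'B_2$ and $W'^TB_1$ have Frobenius norm $O(1)$. Also $\mathbb E|x|^4$ and $\mathbb E|y|^4$ are $O(D^2)$. The Cauchy–Schwarz inequality gives $\operatorname{Var}Z\lesssim1$. Averaging $\lceil\epsilon^{-2}\rceil$ independent copies and applying Chebyshev's inequality proves the lemma. □

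**Theorem 1.** *For every constant even $p\ge4$, all $n\ge d$ and all $0<\epsilon\le1/2$, we have $\mathrm{sk}_p(n,d,\epsilon)=O(m)$, where*
$$m=\min\{nd,\ d^{2-4/p}\epsilon^{-4/p}+d^{1-2/p}\epsilon^{-2}\}.$$
*If the entries of $A$ are always integers of absolute value at most $M$, the sketch can be maintained in a turnstile stream with $O(m\log(2nM))$ bits of stored state, including its randomness.*

*Proof.* If $m=nd$, store $A$. Otherwise $K^2+D/\epsilon^2=O(m)$. By homogeneity and Lemma 4, an independent copy of $T$ lies in $[F/2,2F]$ with probability $0.99$ when $\epsilon$ is small. The decoder can therefore rescale all the other measurements so that $1/4\le F\le1$.

Lemma 7, applied to $A$ and to $A^T$, gives estimates $\hat\Delta_R$ and $\hat\Delta_L$. The decoder outputs $T-q\hat\Delta_L-q\hat\Delta_R$. By Lemma 4 and a union bound, the error is $O(\epsilon)$ with probability at least $2/3$.

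For the streaming claim, make the entries of each $G_l$ and $H_l$, and of the matrices $(g_a)$ and $(h_b)$, only $2K$-wise independent. Use 4-wise independence for each $h$, $R_1$ and $R_2$, and independent seeds for different objects. The seeds take $O((K+\epsilon^{-2})\log(2n))$ bits.

Part 2 of Lemma 1 still holds, because
$$\|GM\|^{2K}\le F_{2K}(GM)\le K\|GM\|^{2K}$$
and the middle expression is a polynomial of degree $2K$ in $G$. Every other expectation that we bounded is that of a polynomial of degree at most $2p\le2K$ in each large matrix and at most 4 in each $h,R_1,R_2$, so it is unchanged. After removing the normalizing factors, each measurement is an integer of $O(\log(2nM))$ bits. □

## 4 General Moments

Now let $p>0$ be any constant other than 2. The case $p=2$ needs only $O(\epsilon^{-2})$ measurements [AMS99]. Put $\Sigma=A^TA$, so that $F_p(A)=\operatorname{tr}\Sigma^q$. For a standard Gaussian vector $g$, the *sample* $A^Tg\sim N(0,\Sigma)$ costs $d$ measurements.

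Any $d$ samples almost surely span the range of $\Sigma$. We work in that subspace and assume that $\Sigma$ is positive definite. This can lower the dimension, but our estimates use only that it is at most $d$. Set $N=\lceil\epsilon^{-2}\rceil$.

### 4.1 A Sketch for the Linear Term

For a positive definite matrix $\tilde\Sigma=\sum_a\lambda_au_au_a^T$ with orthonormal $u_a$, define
$$\Phi=\sum_a\lambda_a^q,\qquad \mu_a=\lambda_a^q/\Phi,\qquad W=q\sum_{a:\,\mu_a\ge1/N}\lambda_a^{q-1}u_au_a^T. \tag{3}$$

**Lemma 8.** *There is a linear sketch of $A$ of dimension $O(DN)$ with the following property. Given any $\tilde\Sigma$ chosen independently of the sketch, the decoder can compute $Z$ with $\mathbb EZ=\operatorname{tr}(W\Sigma)$. If $\Sigma\preceq\beta\tilde\Sigma$, then $\operatorname{Var}Z\lesssim\beta^2\Phi^2/N$.*

*Proof.* Let $x_1,\dots,x_N$ be independent samples, which are not stored. Concatenate the vectors $i^{-1/p}x_i$ into a vector $z$. The sketch consists of $\Omega z$ and $\Omega'z$, where $\Omega$ and $\Omega'$ are independent standard Gaussian matrices with $k=\lceil3DN\rceil$ rows.

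By scaling, assume $\Phi=1$. The decoder uses the orthonormal coordinates $z_{a,i}=i^{-1/p}\langle u_a,x_i\rangle$. Put $n_a=\lfloor N\mu_a\rfloor$ and $\mathcal I=\{(a,i):i\le n_a\}$, so that $|\mathcal I|\le N$. Let $\Omega_{\mathcal I}$ be the corresponding columns of $\Omega$. Least squares gives
$$\hat z=\Omega_{\mathcal I}^+\Omega z=z_{\mathcal I}+\Omega_{\mathcal I}^+\Omega_{\mathcal I^c}z_{\mathcal I^c}.$$
Since $\mathbb E(\Omega_{\mathcal I}^T\Omega_{\mathcal I})^{-1}=I/(k-|\mathcal I|-1)$, the vector $\hat z$ has conditional mean $z_{\mathcal I}$ and covariance $\nu I$ given $z$, where
$$\nu=\frac{|z_{\mathcal I^c}|^2}{k-|\mathcal I|-1}\le\frac{|z_{\mathcal I^c}|^2}{DN}.$$

We claim that $\mathbb E\nu\lesssim\beta N^{-1/q}$. Indeed,
$$\mathbb E|z_{\mathcal I^c}|^2\le\beta\sum_a\lambda_a\sum_{n_a<i\le N}i^{-1/q}.$$
If $q>1$, the inner sum is $O(N^{1-1/q})$ and $\sum_a\lambda_a\le D$. If $q<1$, the inner sum is $O((n_a+1)^{1-1/q})=O((N\mu_a)^{1-1/q})$, and $\sum_a\lambda_a\mu_a^{1-1/q}=1$. The claim follows in both cases.

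Define $\hat z'$ from $\Omega'$ in the same way, and let
$$Z=\sum_{(a,i)\in\mathcal I}w_{a,i}\,\hat z_{a,i}\hat z'_{a,i},\qquad w_{a,i}=\frac{q\lambda_a^{q-1}i^{1/q}}{n_a}.$$
Its conditional mean is $Z_0=\mathbb E[Z\mid z]=\sum_ix_i^TQ_ix_i$, where
$$Q_i=q\sum_{a:\,n_a\ge i}\frac{\lambda_a^{q-1}}{n_a}u_au_a^T.$$
As $\sum_iQ_i=W$, we get $\mathbb EZ=\operatorname{tr}(W\Sigma)\le q\beta$. Whenever $n_a\ge1$ we have $n_a\ge N\mu_a/2$, so
$$\operatorname{Var}Z_0=2\sum_i\|\Sigma^{1/2}Q_i\Sigma^{1/2}\|_F^2\le2q^2\beta^2\sum_{a:\,n_a\ge1}\frac{\mu_a^2}{n_a}\lesssim\frac{\beta^2}{N}.$$

The same inequality and $i\le N\mu_a$ give $w_{a,i}\le2qN^{1/q-1}$. Therefore
$$\operatorname{Var}(Z\mid z)=2\nu\sum_{\mathcal I}w_{a,i}^2z_{a,i}^2+\nu^2\sum_{\mathcal I}w_{a,i}^2\lesssim N^{1/q-1}\nu Z_0+N^{2/q-1}\nu^2 .$$
Both $\nu$ and $Z_0$ are nonnegative Gaussian quadratic forms, so their $L^2$ norms are at most $\sqrt3$ times their means. The right side thus has expectation $O(\beta^2/N)$. □

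### 4.2 Reducing the Variance

The estimators below are homogeneous in $A$, so for the analysis we take $\operatorname{tr}\Sigma^q=1$. The empirical covariance of $K$ samples is $\hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$, with $S=X^TX/K$ as in Lemma 2. Write
$$f(S)=\operatorname{tr}(\Sigma^{1/2}S\Sigma^{1/2})^q,\qquad f_K=\mathbb Ef(S).$$

**Lemma 9.** *Let $K\ge C(d+\sqrt D/\epsilon)$ for a large constant $C$. From $2K$ samples and the sketch of Lemma 8, one can compute $Y_K$ with $\mathbb E(Y_K-f_K)^2\lesssim\epsilon^2$.*

*Proof.* Split the samples in half to obtain independent empirical covariances $\hat\Sigma$ and $\tilde\Sigma=\Sigma^{1/2}\tilde S\Sigma^{1/2}$. Form $W$ and $Z$ from $\tilde\Sigma$ by (3) and Lemma 8, and set
$$Y_K=\operatorname{tr}\hat\Sigma^q-\operatorname{tr}(W\hat\Sigma)+Z .$$
Given $\tilde\Sigma$, this has mean $f_K$. In Lemma 8 we may take $\beta=\|\tilde S^{-1}\|$, and we have $\Phi\le\|\tilde S\|^q$. By Lemma 2, the contribution of $Z$ to the variance is $O(\epsilon^2)$.

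The rest of $Y_K$ is $f(S)-\operatorname{tr}(VS)$, where $V=\Sigma^{1/2}W\Sigma^{1/2}$. The gradient of $f$ is
$$\Gamma(S)=q\Sigma^{1/2}\hat\Sigma^{q-1}\Sigma^{1/2}=qR^T\hat\Sigma^qR,\qquad R=\hat\Sigma^{-1/2}\Sigma^{1/2}.$$
Note that $R^TR=S^{-1}$. In particular $\|\Gamma(S)\|_F\le q\|S^{-1}\|\|S\|^q$, and the same bound with $\tilde S$ holds for $\|V\|_F$. So both have bounded fourth moments.

The gradient of $f(S)-\operatorname{tr}(VS)$ with respect to $X$ is $2X(\Gamma(S)-V)/K$. The Poincaré inequality bounds the expected conditional variance by
$$\frac4K\,\mathbb E\big[\|S\|\,\|\Gamma(S)-V\|_F^2\big]\lesssim\frac1K\,\mathbb E\|\Gamma(S)-V\|_F^2+\frac1{K^2}. \tag{4}$$
Here we used $\|S\|\le9+(\|S\|-9)_+$, Cauchy–Schwarz and Lemma 2. The matrix $V$ is $\Gamma(\tilde S)$ with the directions $\mu_a<1/N$ removed. Those directions have $\sum\mu_a^2\le1/N$, so
$$\mathbb E\|\Gamma(\tilde S)-V\|_F^2\lesssim1/N. \tag{5}$$

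We next bound the variance of $\Gamma$ itself. Let $\ell_a$ be the eigenvalues of $\hat\Sigma$. The divided difference formula for the derivative of a matrix function [Bha97] gives
$$\mathrm d\Gamma=qR^T\big[c\circ(R\,\mathrm dS\,R^T)\big]R,\qquad c_{ab}=\ell_a\ell_b\,\frac{\ell_a^{q-1}-\ell_b^{q-1}}{\ell_a-\ell_b}.$$
The entrywise product $\circ$ is taken in the eigenbasis of $\hat\Sigma$, and the quotient is a derivative when $\ell_a=\ell_b$.

Suppose $\ell_a\ge\ell_b$. Then $|c_{ab}|\lesssim\ell_b\max(\ell_a^{q-1},\ell_b^{q-1})$, by the mean value theorem if $\ell_a\le2\ell_b$ and directly otherwise. Hence $c_{ab}^2\lesssim\ell_a^q\ell_b^q$ if $q<1$, and $c_{ab}^2\lesssim\ell_a^{2q-1}\ell_b$ if $q>1$. Summing and using (1), in both cases
$$\|c\|_F^2\lesssim D\,(\operatorname{tr}\hat\Sigma^q)^2\le D\|S\|^{2q}.$$

The linear map $\mathrm dS\mapsto\mathrm d\Gamma$ has Hilbert–Schmidt norm at most $q\|S^{-1}\|^2\|c\|_F$. The map $\mathrm dX\mapsto\mathrm dS$ has operator norm at most $2\sqrt{\|S\|/K}$. A second application of the Poincaré inequality yields
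$$\mathbb E\|\Gamma(S)-\Gamma(\tilde S)\|_F^2=2\,\mathbb E\|\Gamma(S)-\mathbb E\Gamma(S)\|_F^2\lesssim D/K .$$
Together with (5), this bounds (4) by $O(D/K^2+1/(KN))=O(\epsilon^2)$. □

### 4.3 Removing the Bias

**Lemma 10.** *For each integer $J\ge q$ there is a polynomial $\pi$ of degree less than $J$, depending on $\Sigma$, such that $\pi(0)=1$ and $|f_K-\pi(1/K)|\lesssim2^{-J}$ for all $K\ge C(d+J)$, where $C$ is a large constant.*

*Proof.* Let $\Xi$ be real symmetric and let $\zeta$ be complex with $|\zeta|\|\Xi\|\le1/2$. The matrix $M=\Sigma^{1/2}(I+\zeta\Xi)\Sigma^{1/2}$ has positive definite Hermitian part. Its spectrum lies in the open right half-plane, so $\operatorname{tr}M^q$, defined by the principal branch, is analytic in $\zeta$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Removing the top $i-1$ directions from both copies of $\Sigma^{1/2}$ changes $M$ by a matrix of rank at most $2i-2$. Thus $\sigma_{2i-1}(M)\le\frac32\lambda_i$, and Proposition 1 gives $|\operatorname{tr}M^q|\lesssim1$. By Cauchy's estimate, the Taylor term $\phi_j(\Xi)$ of degree $j$ in $f(I+\Xi)$ satisfies $|\phi_j(\Xi)|\lesssim(2\|\Xi\|)^j$, uniformly in $j$. It follows that
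$$\Big|f(I+\Xi)-\sum_{j<J}\phi_j(\Xi)\Big|\lesssim(4\|\Xi\|)^J\qquad\text{whenever }I+\Xi\succeq0 .$$
For $\|\Xi\|\le1/4$ this comes from summing the tail of the series. For $\|\Xi\|>1/4$, bound the terms separately and use $f(I+\Xi)\le(1+\|\Xi\|)^q$. When $\Xi=S-I$, Lemma 2 bounds the expectation of the right side by $2^{-J}$.

Finally, $S-I$ is an average of $K$ independent, identically distributed, centered matrices, and $\phi_j$ is a homogeneous polynomial of degree $j$. For $j\ge1$, expand $\mathbb E\phi_j(S-I)$ multilinearly. Any term in which an index occurs exactly once vanishes. What remains is a linear combination, with coefficients independent of $K$, of the expressions
$$K^{-j}K(K-1)\cdots(K-r+1),\qquad 1\le r\le j/2.$$
Each is a polynomial in $1/K$ of degree less than $j$ with no constant term. Since $\phi_0=1$, the lemma follows. □

**Theorem 2.** *For every constant $p>0$, all $n\ge d$ and all $0<\epsilon\le1/2$,*
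$$\mathrm{sk}_p(n,d,\epsilon)=O\big(d^2\log^8(2d)+d^{\max(0,1-2/p)}\epsilon^{-2}\big).$$

*Proof.* Assume $p\ne2$. Let $J=\lceil q+\log_2(1/\epsilon)\rceil$ and define
$$K_J=\big\lceil C(d+J+\sqrt D/\epsilon)\big\rceil,\qquad K_i=\big\lceil(1+1/i)^4K_{i+1}\big\rceil\quad(1\le i<J).$$
The Lagrange weights for evaluating at 0 from the nodes $1/K_i$ are $w_i=\prod_{l\ne i}(1-K_l/K_i)^{-1}$. The recursion gives $|1-K_l/K_i|\ge|1-i^4/l^4|$. Moreover,
$$\prod_{l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(J-i)!\,(J+i)!}{2\,(J!)^2}\ge\frac12,\qquad \prod_{l\ne i}\Big(1+\frac{i^2}{l^2}\Big)\ge2^{i-1}.$$
Hence $|w_i|\le2^{2-i}$ and $\sum_i|w_i|\le4$.

Compute each $Y_{K_i}$ by Lemma 9, using the same copy of the sketch of Lemma 8 for all $i$. Output $Y=\sum_iw_iY_{K_i}$. Since $\sum_iw_i\pi(1/K_i)=1$, Lemmas 9 and 10 and the triangle inequality in $L^2$ give $\mathbb E(Y-1)^2\lesssim\epsilon^2$. Chebyshev's inequality gives the required accuracy.

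To count measurements, note that $i^4K_i\le(i+1)^4K_{i+1}+i^4$, so $\sum_iK_i\lesssim J^4K_J$. As $J\lesssim1/\epsilon$, the total is
$$O\big(d^2J^4+d\sqrt D\,J^4/\epsilon+D/\epsilon^2\big)=O\big(d^2J^8+D/\epsilon^2\big).$$
If $\epsilon\ge d^{-2}$, then $J\lesssim\log(2d)$. Otherwise $d^2J^8\le J^8/\epsilon\lesssim\epsilon^{-2}$. □

## 5 Lower Bounds

Call two distributions on matrices *separated* if some threshold has the following property. With probability at least $0.95$, every valid $(1\pm\epsilon)$-estimate for a matrix from the first lies below the threshold. With the same probability, every valid estimate for a matrix from the second lies above it.

A correct sketch distinguishes separated distributions with advantage at least $1/5$. By averaging, some fixed map $L$ then sends them to distributions at total variation distance at least $1/5$. We may assume that $L$ has $m$ orthonormal rows, so that it maps a standard Gaussian matrix to $N(0,I_m)$.

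**Lemma 11.** *For every constant $p>0$, $\mathrm{sk}_p(n,d,\epsilon)=\Omega(\min\{nd,D/\epsilon^2\})$.*

*Proof.* The claim is trivial for bounded $n$, so let $n$ be large. By monotonicity in $\epsilon$, we may assume $D/\epsilon^2\le nd$.

Suppose first that $p\ge2$, so that $\epsilon d^{1/p}\ge n^{-1/2}$. Let $X$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries, and let $(i,j)$ be a uniform position. The function $\phi(t)=\mathbb E\|X+te_ie_j^T\|_p$ is convex and is the same for every position. It satisfies $\phi(0)\le2d^{1/p}$ and $t\le\phi(t)\le t+\phi(0)$.

Put $t_0=4d^{1/p}$ and $t_1=(1+40\epsilon)t_0$. The slope of $\phi$ beyond $t_0$ is at least $(\phi(t_0)-\phi(0))/t_0\ge1/2$. Therefore
$$\phi(t_0)\le6d^{1/p},\qquad \phi(t_1)-\phi(t_0)\ge80\epsilon d^{1/p}.$$
Since $\|\cdot\|_p\le\|\cdot\|_F$, the norm has variance at most $1/n$. It is within $10\epsilon d^{1/p}$ of its mean with probability $0.99$. So the distributions with $t=t_0$ and $t=t_1$ are separated.

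On the other hand, $\mathbb E|L(e_ie_j^T)|^2=m/(nd)$. Shifting $N(0,I_m)$ by a vector $v$ moves it by at most $|v|$ in total variation. The distance between the two sketches is thus at most
$$\sqrt n\,(t_1-t_0)\sqrt{m/(nd)}\lesssim\epsilon\sqrt{m/D},$$
which forces $m=\Omega(D/\epsilon^2)$.

Now let $p<2$. We may assume that $\epsilon$ is small. Let $X$ have $d'=\lceil d/3\rceil$ columns of independent $N(0,1/n)$ entries, with the other columns zero. Lemma 2 and the Poincaré inequality give
$$\mathbb EF_p(X)=\Omega(d'),\qquad \operatorname{Var}F_p(X)\le\frac{p^2}{n}\,\mathbb E\sum_{i\le d'}\sigma_i(X)^{2p-2}\lesssim\frac{d'}n .$$
The relative standard deviation is $O((nd)^{-1/2})=O(\epsilon)$. Hence $X$ and $(1+C\epsilon)X$ are separated for a large constant $C$. By Pinsker's inequality their sketches are at distance $O(\epsilon\sqrt m)$, so $m=\Omega(\epsilon^{-2})$. □

**Lemma 12.** *For constant $p>2$ and $1/d\le\epsilon\le1/2$, $\mathrm{sk}_p(n,d,\epsilon)=\Omega(d^{2-4/p}\epsilon^{-4/p})$.*

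*Proof.* It suffices to consider $d\times d$ matrices. Let $X$ have independent $N(0,1/d)$ entries, and let $X'=X+(s/d)\xi\eta^T$, where $\xi,\eta$ are independent sign vectors and $s=C(\epsilon d)^{1/p}$.

All constant moments of $\|X\|$ are bounded. So $F_p(X)$ has mean $O(d)$ and, by the Poincaré inequality, variance $O(1)$. The inequalities $\sigma_1(X')\ge s-\|X\|$ and $\sigma_i(X')\ge\sigma_{i+1}(X)$ give
$$F_p(X')\ge F_p(X)+(s-\|X\|)_+^p-2\|X\|^p .$$
Since $\epsilon d\ge1$, the two distributions are separated when $C$ is large.

We bound the distance between the sketches as in [LW16]. After scaling by $\sqrt d$, they are $N(0,I_m)$ and $N(0,I_m)+(s/\sqrt d)v$, where $v=L(\xi\eta^T)$ and $\mathbb E|v|^2=m$. Condition on $|v|^2\le100m$. This changes the second distribution by at most $0.01$. For the conditioned mixture, the $\chi^2$-divergence from $N(0,I_m)$ satisfies
$$1+\chi^2=\mathbb E\exp\big(s^2\langle v,v'\rangle/d\big),$$
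where $v$ and $v'$ are independent conditioned copies.

Fix $v'$. The exponent is $\xi^TB\eta$ for a matrix $B$ with $\|B\|_F^2\le100ms^4/d^2$. Replacing first $\xi$ and then $\eta$ by Gaussian vectors can only increase the unconditioned expectation of $\exp(\xi^TB\eta)$. That expectation is therefore at most $\det(I-B^TB)^{-1/2}\le(1-\|B\|_F^2)^{-1/2}$ when $\|B\|_F<1$. Restoring the conditioning costs a factor of at most $1/0.99$.

If $m\le10^{-4}d^2/s^4$, we conclude that $\chi^2\le0.02$. The total variation distance is then at most $0.01+\frac12\sqrt{0.02}<1/5$. Hence $m=\Omega(d^2/s^4)$. □

**Theorem 3.** *Let $n\ge d$ and $0<\epsilon\le1/2$. For every constant even $p\ge4$,*
$$\mathrm{sk}_p(n,d,\epsilon)=\Theta\big(\min\{nd,\ d^{2-4/p}\epsilon^{-4/p}+d^{1-2/p}\epsilon^{-2}\}\big).$$
*For every constant $p>0$, with $D=d^{\max(0,1-2/p)}$, we have $\mathrm{sk}_p(n,d,\epsilon)=\Omega(\min\{nd,D/\epsilon^2\})$. This bound is tight whenever $\epsilon\le\sqrt D/(d\log^4(2d))$.*

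*Proof.* For even $p$, the upper bound is Theorem 1. If $\epsilon\ge1/d$, the lower bound follows from Lemmas 11 and 12. If $\epsilon<1/d$, then $D\le1/\epsilon\le\epsilon^{4/p-2}$. In that case $D^2\epsilon^{-4/p}\le D\epsilon^{-2}$, and Lemma 11 suffices. The statement for general $p$ combines Lemma 11, Theorem 2 and the trivial upper bound $nd$. □
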